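\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}

\title{\LARGE \bf A Short Convergence Proof for Asynchronous Nonconvex \\ Block Coordinate Descent with Locally Chosen Stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that minimize a common objective using outdated information must limit their stepsizes. Ubl and Hale showed that, in partially asynchronous block coordinate descent, each agent can compute its limit from its own Lipschitz constants and the delays on its own links. In this paper, we give a short proof of their convergence theorem for the full range of their stepsizes. The proof measures the entire sequence of an agent's steps by one number, its $\ell^2$ norm. A time shift does not increase this norm, and so the delays reduce to coefficients of a quadratic form with one variable per agent. The local stepsize rule is diagonal dominance of that form. No Lyapunov function, rearrangement of nested time sums, or comparison of residuals at different stepsizes is needed. The same estimates also give a geometric rate of convergence.
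\end{abstract}

\section{Introduction}
In large optimization problems, the decision variable is often divided among agents that compute and communicate at different speeds. Each agent then works with outdated values of the others' variables. If the delays are bounded, gradient projection still converges for a small enough common stepsize~\cite{bertsekas,tseng,zhou}, but that stepsize is dictated by the worst delay in the network.

Ubl and Hale~\cite{ubl} replaced the common stepsize by stepsizes that agents choose from local information, and they proved convergence to a stationary point for nonconvex objectives that satisfy an error bound. The main difficulty is that a step based on old data can increase the objective. Their proof, like those in~\cite{bertsekas,zhou}, bounds this increase at each time, splits every product of a present step and a past step into squares, and regroups the squares over agents and over times. The other established approach stores the squares in a Lyapunov function with suitably chosen weights~\cite{davis,sun}.

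In this paper, we take norms over time first. The gradient errors of an agent form one sequence, whose $\ell^2$ norm is bounded by the triangle inequality. After one use of the Cauchy--Schwarz inequality, time has left the problem, and what remains is an $N \times N$ quadratic form, where $N$ is the number of agents. Stationarity then follows from the same projection inequality that gives descent. The only outside result used, beyond calculus and these two inequalities, is the projection theorem for convex sets.

Related work supplies several of the ideas. Treating a delay as an operator with bounded $\ell^2$ gain is the input--output approach to delay systems~\cite{kao,fridman}, and norms of whole trajectories are used for strongly convex distributed optimization in~\cite{nedic}. Retaining the optimality condition of an agent's last update through its idle times is a device of Zhou et al.~\cite{zhou}. The closing step, from small residuals to convergence, is the standard one of~\cite{tseng,luo} and is also used in~\cite{ubl}. The contribution here is to apply the input--output estimate to the nonconvex objective, agent by agent, and to show that it recovers the local rule with no loss in the constant.

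Section~\ref{sec:prelim} recalls the setting of~\cite{ubl}. Section~\ref{sec:results} contains the complete convergence proof and compares it with earlier ones, and Section~\ref{sec:concl} concludes. The appendices contain only extensions.

\section{Problem Statement and Preliminaries} \label{sec:prelim}
The problem, algorithm, and assumptions below are those of~\cite{ubl}, with the same numbering. We write $[N] = \{1,\dots,N\}$. For $v \in \R^n = \R^{n_1} \times \dots \times \R^{n_N}$, the $i^{th}$ block is $v^{[i]}$, and the $i^{th}$ block of $\nabla f$ is $\nabla^{[i]} f$.

\subsection{Problem Statement and Assumptions}
\begin{problem}
Minimize a differentiable function $f : \R^n \to \R$ over a set $X \subseteq \R^n$ using $N$ asynchronous agents. \hfill $\triangle$
\end{problem}

\begin{assumption} \label{a.set}
$X = X_1 \times \dots \times X_N$ for nonempty closed convex sets $X_i \subseteq \R^{n_i}$. \hfill $\triangle$
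\end{assumption}

\begin{assumption} \label{a.below}
$\inf_{x \in X} f(x) > -\infty$. \hfill $\triangle$
\end{assumption}

\begin{assumption} \label{a.smooth}
There are constants $L^i_j = L^j_i \geq 0$ such that $\|\nabla^{[i]} f(x) - \nabla^{[i]} f(y)\| \leq L^i_j \|x^{[j]} - y^{[j]}\|$ whenever $x,y \in X$ differ only in block $j$. \hfill $\triangle$
\end{assumption}

Let $\Pi_\Omega$ be the Euclidean projection onto a nonempty closed convex set $\Omega$. The projection theorem~\cite[Section~3.3]{bertsekas} states that $\Pi_\Omega$ is nonexpansive and that, for $p \in \Omega$ and any vector $w$,
\begin{equation} \label{e.proj}
p = \Pi_\Omega[p - w] \quad \Longleftrightarrow \quad \langle w, z - p \rangle \geq 0 \ \text{ for all } z \in \Omega.
\end{equation}

\subsection{Algorithm Setup}
Agent $i$ owns block $i$ of the network state $x(t)$ and updates it at the times in a set $T^i \subseteq \{0,1,2,\dots\}$. It computes with a local copy $x_i(t)$ whose blocks are
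\[
x_i^{[j]}(t) = x^{[j]}\big(\tau^j_i(t)\big), \qquad 0 \leq \tau^j_i(t) \leq t, \qquad \tau^i_i(t) = t.
\]
We call $t - \tau^j_i(t)$ the \emph{age} of block $j$ in this copy.

\textit{Algorithm 1:} Starting from $x(0) \in X$, with stepsizes $\gamma_1,\dots,\gamma_N > 0$, each agent $i$ sets
\[
x^{[i]}(t+1) = \begin{cases}
\Pi_{X_i}\big[x^{[i]}(t) - \gamma_i \nabla^{[i]} f(x_i(t))\big] & t \in T^i \\
x^{[i]}(t) & t \notin T^i.
\end{cases}
\]
All states and local copies thus lie in $X$. Two further assumptions limit the asynchrony.

\begin{assumption} \label{a.delay}
There are integers $D^j_i \geq 0$, with $D^i_i = 0$, such that $t - \tau^j_i(t) \leq D^j_i$ whenever $t \in T^i$. \hfill $\triangle$
\end{assumption}

\begin{assumption} \label{a.update}
There are integers $G_i \geq 0$ such that any $G_i + 1$ consecutive times include an element of $T^i$. \hfill $\triangle$
\end{assumption}

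If $L^i_j = 0$, block $j$ has no effect on the updates of agent $i$. That block of $x_i$ may then be regarded as current, with $D^j_i = 0$. The symmetry $L^i_j = L^j_i$ and the feasibility of $x(0)$ are both used in~\cite{ubl}; Appendix~\ref{app.conv} shows that neither is needed for convergence.

\section{Convergence Results} \label{sec:results}
Define the residual $r(x) = \|x - \Pi_X[x - \nabla f(x)]\|$ and the stationary set $X^* = \{x \in X : r(x) = 0\}$. Denote the steps by $s(t) = x(t+1) - x(t)$, with $s(t) = 0$ for $t < 0$. We show first that the steps are square summable, and then that the most recent steps bound the residual.

\subsection{Analysis of Algorithm~1}
Two observations serve both parts. First, any two points $x,y \in X$ are joined within $X$ by changing one block at a time, so Assumption~\ref{a.smooth} and the triangle inequality give
\begin{equation} \label{e.lip}
\|\nabla^{[i]} f(x) - \nabla^{[i]} f(y)\| \leq \sum_{j=1}^N L^i_j \|x^{[j]} - y^{[j]}\|.
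\end{equation}
Second, for $t \in T^i$ let $w_i(t) = \nabla^{[i]} f(x_i(t)) + s^{[i]}(t)/\gamma_i$. The update reads $x^{[i]}(t+1) = \Pi_{X_i}[x^{[i]}(t+1) - \gamma_i w_i(t)]$, so~\eqref{e.proj} gives
\begin{equation} \label{e.vi}
\langle w_i(t), z - x^{[i]}(t+1) \rangle \geq 0 \quad \text{for all } z \in X_i.
\end{equation}

\begin{theorem} \label{t.steps}
Under Assumptions~1--5, suppose that
\begin{equation} \label{e.rule}
0 < \gamma_i < \frac{2}{\sum_{j=1}^N L^i_j (1 + D^j_i + D^i_j)} \quad \text{for all } i \in [N],
\end{equation}
so that $C_i := \frac{1}{\gamma_i} - \frac12 \sum_{j} L^i_j (1 + D^j_i + D^i_j) > 0$. Then $f(x(t)) \leq f(x(0))$ for all $t$, and $\sum_t \|s(t)\|^2 < \infty$. In particular, $\|x(t+1) - x(t)\| \to 0$, and $\|x(t) - x_i(t)\| \to 0$ along any set of times on which the ages in $x_i(t)$ are bounded.
\end{theorem}

\textit{Proof:} Fix $m \geq 1$. For a sequence $u$, let $\|u\|_m = \big(\sum_{t=0}^{m-1} \|u(t)\|^2\big)^{1/2}$, and set $a_i = \|s^{[i]}\|_m$. Fix $\theta \in [0,1]$ and let $y(t) = x(t) + \theta s(t) \in X$. Define the gradient error of agent $i$ by $e_i(t) = \nabla^{[i]} f(y(t)) - \nabla^{[i]} f(x_i(t))$ for $t \in T^i$, and $e_i(t) = 0$ otherwise.

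For $t \in T^i$, block $j$ of $y(t) - x_i(t)$ is $\theta s^{[j]}(t)$ plus at most $D^j_i$ immediately preceding steps. Hence~\eqref{e.lip} gives
\begin{equation} \label{e.error}
\|e_i(t)\| \leq \sum_{j=1}^N L^i_j \Big( \theta \|s^{[j]}(t)\| + \sum_{d=1}^{D^j_i} \|s^{[j]}(t-d)\| \Big).
\end{equation}
Each shifted sequence satisfies $\|s^{[j]}(\cdot - d)\|_m \leq a_j$, so $\|e_i\|_m \leq \sum_j L^i_j (\theta + D^j_i) a_j$ by the triangle inequality.

Taking $z = x^{[i]}(t)$ in~\eqref{e.vi} gives $\langle \nabla^{[i]} f(x_i(t)), s^{[i]}(t) \rangle \leq -\|s^{[i]}(t)\|^2/\gamma_i$ on $T^i$, and $s^{[i]}$ vanishes off $T^i$. By the Cauchy--Schwarz inequality,
\begin{equation} \label{e.agent}
\sum_{t=0}^{m-1} \langle \nabla^{[i]} f(y(t)), s^{[i]}(t) \rangle
\leq -\frac{a_i^2}{\gamma_i} + a_i \|e_i\|_m
\leq -\frac{a_i^2}{\gamma_i} + \sum_{j=1}^N L^i_j (\theta + D^j_i) a_i a_j.
\end{equation}
Summed over $i$, the left side is the derivative of $\sum_{t=0}^{m-1} f(x(t) + \theta s(t))$ with respect to $\theta$. Integrating over $[0,1]$ yields
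\begin{equation} \label{e.form}
f(x(m)) - f(x(0)) \leq -\sum_{i=1}^N \frac{a_i^2}{\gamma_i} + \sum_{i,j=1}^N L^i_j \Big(\frac12 + D^j_i\Big) a_i a_j \leq -\sum_{i=1}^N C_i a_i^2,
\end{equation}
where the last inequality uses $a_i a_j \leq (a_i^2 + a_j^2)/2$ and $L^i_j = L^j_i$.

Thus $f(x(m)) \leq f(x(0))$, and Assumption~\ref{a.below} bounds each $a_i$ independently of $m$. This is square summability, and it implies $s(t) \to 0$. When the ages are bounded, each block of $x(t) - x_i(t)$ is a sum of boundedly many of the latest steps, so it tends to zero too. \hfill $\blacksquare$

\subsection{Convergence of Algorithm~1 to a Stationary Point}
The main theorem of~\cite{ubl} adds the error bound of Luo and Tseng~\cite{luo} and a separation condition.

\begin{assumption} \label{a.eb}
For each $\alpha > 0$ there are $\delta, \kappa > 0$ such that every $x \in X$ with $f(x) \leq \alpha$ and $r(x) \leq \delta$ lies within distance $\kappa r(x)$ of a point of $X^*$. \hfill $\triangle$
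\end{assumption}

\begin{assumption} \label{a.sep}
For some $\epsilon > 0$, distinct points of $X^*$ are at least $\epsilon$ apart. \hfill $\triangle$
\end{assumption}

\begin{theorem}[{\cite[Theorem~2]{ubl}}] \label{t.main}
Under Assumptions~1--7 and the stepsize rule~\eqref{e.rule}, $x(t)$ converges to a point $x^* \in X^*$.
\end{theorem}

\textit{Proof:} Let $W = 1 + \max_i G_i + \max_{i,j} D^j_i$ and $\sigma(t) = \sum_{d=1}^{W} \|s(t-d)\|$. By Theorem~\ref{t.steps}, $\sigma(t) \to 0$. Given $t \geq W$, let $k_i \geq t - 1 - G_i$ be the last element of $T^i$ strictly before $t$, and let $w = (w_1(k_1), \dots, w_N(k_N))$. Since $x^{[i]}(t) = x^{[i]}(k_i + 1)$, summing~\eqref{e.vi} over $i$ gives
\begin{equation} \label{e.normal}
\langle w, z - x(t) \rangle \geq 0 \quad \text{for all } z \in X,
\end{equation}
that is, $x(t) = \Pi_X[x(t) - w]$. Every block of $x_i(k_i)$ dates from time $t - W$ or later, so it is within $\sigma(t)$ of the same block of $x(t)$. Also $\|s^{[i]}(k_i)\| \leq \sigma(t)$. Nonexpansiveness and~\eqref{e.lip} therefore give
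\begin{equation} \label{e.res}
r(x(t)) \leq \|w - \nabla f(x(t))\| \leq K \sigma(t), \qquad K := \sum_{i=1}^N \Big( \frac{1}{\gamma_i} + \sum_{j=1}^N L^i_j \Big).
\end{equation}
For all large $t$, Assumption~\ref{a.eb} with $\alpha = \max\{1, f(x(0))\}$ now provides $\bar{x}(t) \in X^*$ with
\begin{equation} \label{e.dist}
\|x(t) - \bar{x}(t)\| \leq \kappa K \sigma(t) \to 0.
\end{equation}
Because $s(t) \to 0$, it follows that $\bar{x}(t+1) - \bar{x}(t) \to 0$. By Assumption~\ref{a.sep}, $\bar{x}(t)$ is eventually equal to a single point $x^*$, and then $x(t) \to x^*$. \hfill $\blacksquare$

This finishes the proof of the main theorem. The same estimates give the geometric rate that is announced without proof in~\cite[Remark~2]{ubl}. For related rates with a common stepsize, see~\cite{tseng,zhou,cannelli}.

\begin{theorem} \label{t.rate}
In Theorem~\ref{t.main}, $\|x(t) - x^*\| = O(\rho^t)$ for some $\rho \in (0,1)$.
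\end{theorem}

\textit{Proof:} The argument is given in Appendix~\ref{app.rate}. \hfill $\blacksquare$

\subsection{Comparison to Existing Works}
\begin{remark}
The proofs in~\cite{ubl,zhou,sun} split products of steps into squares at every time, and must then collect each square from all the later times at which it reappears. In~\cite{ubl}, this requires separate estimates for the curvature and delay terms, an exchange of agent indices, and an exchange of time sums with variable limits. In~\cite{sun}, it requires a weighted history term with a tuned parameter. Here the single bound $\|s^{[j]}(\cdot - d)\|_m \leq a_j$ does this work, and the curvature term is handled together with the delays, as the $\theta$ in $\theta + D^j_i$.

For stationarity, \cite{ubl} compares the actual step with a hypothetical step based on current data, passes from update times to all times, and changes the stepsize from $\gamma_i$ to $1$ by a lemma of~\cite{tseng}. Inequality~\eqref{e.normal} replaces these three stages, since it holds at idle times and is unaffected by positive scaling.
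\end{remark}

\begin{remark}
The proof also explains the rule~\eqref{e.rule}. The middle expression in~\eqref{e.form} equals $-\frac12 a^T P a$, where
\[
P = \operatorname{diag}\Big(\frac{2}{\gamma_1}, \dots, \frac{2}{\gamma_N}\Big) - \big[ L^i_j (1 + D^j_i + D^i_j) \big]_{i,j \in [N]}.
\]
The rule says that $P$ is strictly diagonally dominant with positive diagonal, and it is local because each agent checks one row. All three theorems hold whenever $P$ is positive definite, with each $C_i$ replaced by $\lambda_{\min}(P)/2$ in the proofs.
\end{remark}

\begin{remark}
In~\cite[Theorem~1]{ubl}, the limit $\|x(t) - x_i(t)\| \to 0$ is taken over all times, and its proof applies the delay bound at all times. Under that reading of Assumption~\ref{a.delay}, Theorem~\ref{t.steps} gives the same conclusion. It also does so if each $\tau^j_i$ is nondecreasing, since the ages are then at most $D^j_i + G_i$.

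Some restriction at idle times is necessary for this limit. Take $f(x) = \exp(-x^{[1]} - x^{[2]})$ on $[0,\infty)^2$, with $x(0) = 0$ and $\gamma_1 = \gamma_2 = 1/2$, and let both agents update at even times using current data. Then $x^{[2]}(t) \to \infty$, while Assumption~\ref{a.delay} as written lets agent~1 hold $x^{[2]}(0)$ at every odd time. Theorems~\ref{t.main} and~\ref{t.rate} need no such restriction.
\end{remark}

\section{Conclusions} \label{sec:concl}
The convergence theorem of Ubl and Hale follows from one $\ell^2$ bound on each agent's gradient errors and the optimality condition of each projection. This argument covers the full range of locally chosen stepsizes, identifies the rule as a test for positive definiteness, and extends to a geometric rate.

\appendices
\section{Proof of Theorem~\ref{t.rate}} \label{app.rate}
As in~\cite{tseng,zhou}, we compare the objective gap with the recent steps. Let $C = \min_i C_i$, $\gamma = \min_i \gamma_i$, and
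\[
\Delta(t) = \sum_{k=t-W}^{t-1} \|s(k)\|^2, \qquad E(t) = \sum_{k=t}^{\infty} \|s(k)\|^2.
\]
Then $\Delta(t) = E(t-W) - E(t)$ and $\sigma(t)^2 \leq W \Delta(t)$.

For $m > t \geq W$, repeat the proof of Theorem~\ref{t.steps} on the times $t, \dots, m-1$, now with $a_i^2 = \sum_{k=t-W}^{m-1} \|s^{[i]}(k)\|^2$. On these times, $s^{[j]}$ and its shifts by at most $W$ still have norm at most $a_j$. The only change in~\eqref{e.agent} is that $-a_i^2/\gamma_i$ is increased by $\sum_{k=t-W}^{t-1} \|s^{[i]}(k)\|^2/\gamma_i$. Hence
\begin{equation} \label{e.window}
f(x(m)) + C \sum_{k=t-W}^{m-1} \|s(k)\|^2 \leq f(x(t)) + \frac{\Delta(t)}{\gamma}.
\end{equation}
Letting $m \to \infty$ gives $C E(t-W) \leq f(x(t)) - f(x^*) + \Delta(t)/\gamma$.

Now take $t$ large enough that~\eqref{e.dist} holds with $\bar{x}(t) = x^*$. By~\eqref{e.lip}, $\nabla f$ is Lipschitz on $X$ with constant $L = \sum_{i,j} L^i_j$. The mean value theorem and~\eqref{e.normal}--\eqref{e.dist} give, for some $\xi$ on the segment from $x^*$ to $x(t)$,
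\[
f(x(t)) - f(x^*) = \langle \nabla f(\xi), x(t) - x^* \rangle
\leq \langle \nabla f(\xi) - w, x(t) - x^* \rangle
\leq (L\kappa + 1) \kappa K^2 \sigma(t)^2.
\]
Together, the last two bounds give $E(t-W) \leq M \Delta(t)$ for a constant $M > 1$. Equivalently, $E(t) \leq (1 - 1/M) E(t-W)$ for all large $t$. Thus $E(t) = O(\rho^{2t})$ with $\rho = (1 - 1/M)^{1/(2W)}$, and~\eqref{e.dist} yields $\|x(t) - x^*\|^2 \leq \kappa^2 K^2 W E(t-W) = O(\rho^{2t})$. \hfill $\blacksquare$

\section{Asymmetric Constants and Infeasible Starts} \label{app.conv}
Suppose that Assumption~\ref{a.smooth} holds without symmetry, and let $\hat{L}^i_j = \min\{L^i_j, L^j_i\}$. Let $p, q \in X$ differ only in block $j \neq i$, and let $v$ be supported on block $i$ with $p + v \in X$. For $h \in (0,1]$, block $j$ of the gradient of $z \mapsto f(z + hv) - f(z)$ has norm at most $L^j_i h \|v\|$ on the segment from $p$ to $q$. Comparing the values of this function at $p$ and $q$, dividing by $h$, and letting $h \to 0$ gives
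\[
|\langle \nabla f(q) - \nabla f(p), v \rangle| \leq L^j_i \|v\| \|q - p\|.
\]
The same bound holds with $L^i_j$ by assumption, and hence with $\hat{L}^i_j$. Apply it with $v^{[i]} = s^{[i]}(t)$ while passing from $x_i(t)$ to $y(t)$ one block at a time, and change block $i$ last, using $\hat{L}^i_i = L^i_i$. It follows that the component of $e_i(t)$ along $s^{[i]}(t)$ satisfies~\eqref{e.error} with $\hat{L}^i_j$ in place of $L^i_j$. Only this component contributes to~\eqref{e.agent}. Therefore~\eqref{e.form} and~\eqref{e.window} hold with the symmetric constants $\hat{L}^i_j$, for which each $C_i$ is at least as large as before. Symmetry is used nowhere else.

Finally, suppose that $x(0) \notin X$. From time $W$ on, all states and all copies used in updates lie in $X$, so~\eqref{e.window} holds with $t = W$. It shows that the steps are square summable and that $f(x(t))$ is bounded above. The proofs of Theorems~\ref{t.main} and~\ref{t.rate} then apply for large $t$, with $\alpha$ any positive upper bound on $f(x(t))$.

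\end{document}
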